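\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ul}{\underline}
\newcommand{\eps}{\varepsilon}
\newcommand{\pou}{p_{_{OU}}}
\newcommand{\pbm}{p_{_{BM}}}
\newcommand{\kbm}{k_{_{BM}}}

\begin{document}

\title{Uniform Asymptotic Results for the Transient Density of the Halfin-Whitt Diffusion as $\beta\to+\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the transient density $p(x,t;x_0)$ of the Halfin-Whitt diffusion when the drift parameter $\beta$ is large and positive. Zhen and Knessl found its leading term, region by region, when $x_0$ is a fixed positive multiple of $\beta$, and left open the cases of small and negative $x_0/\beta$. We give one approximation whose relative error is $O(\beta^{-2/3})$ uniformly over all real $x$ and $x_0$ and all $t>0$, and we show that this order is attained. It contains an Airy-type factor, which matters only in a corner where $t=O(\beta^{-2/3})$ and $|x|+|x_0|=O(\beta^{-1/3})$. Without this factor it is a single integral of elementary functions, with relative error $O(\beta^{-2})$ when $t+(|x|+|x_0|)/\beta$ is bounded away from zero. For $x,x_0\ge0$ we also approximate uniformly the difference between $p$ and the Brownian density. Finally we prove ray formulas with error bounds, away from the corner and from a cusp, provided that $t$ or $(|x|+|x_0|)/\beta$ stays bounded.
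\end{abstract}

\section{Introduction}

We study the diffusion $X_d(t)$ on the real line with generator $d^2/dx^2-(\beta+\min\{x,0\})\,d/dx$. Above the interface $x=0$ it moves as a Brownian motion with drift $-\beta$, and below it as an Ornstein-Uhlenbeck process centered at $-\beta$. Halfin and Whitt \cite{HW} obtained it as the limit of the centered and scaled number of customers in an $M/M/m$ queue with traffic intensity $1-\beta/\sqrt m$. Positive values correspond to waiting customers and negative values to idle servers. We write $p(x,t;x_0)$ for the density of $X_d(t)$ given $X_d(0)=x_0$.

The Laplace transform of $p$ was expressed through parabolic cylinder functions by van Leeuwaarden and Knessl \cite{LK}. The rate of approach to equilibrium is studied there and by Gamarnik and Goldberg \cite{GG}. Transforms and spectral gaps for models with abandonment appear in \cite{LK2}, \cite{KL}. These formulas are exact, but the size of $p$ is hard to read from them.

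The closest earlier work is that of Zhen and Knessl \cite{ZK}, who let $\beta\to+\infty$ with $x=\beta X$, $x_0=\beta X_0$ and $X_0>0$ fixed. Their Theorems 2 and 3 give leading terms, without error bounds, in three regions for $X>0$, in seven regions for $X<0$, near a cusp, and for $t=2\log\beta+O(1)$. They point out that these results break down as $X_0\to0$, and they treat neither this limit nor $x_0<0$. For fixed $X_0<0<X$ one can appeal to reversibility. We know of no later work that settles the other cases or bounds the errors.

Here we keep the limit $\beta\to+\infty$ and remove every restriction on $(x,t,x_0)$. We obtain one formula with uniform relative error $O(\beta^{-2/3})$, however small the density is. It covers the cusp, the interface and arbitrarily large times, and it describes the corner $t=O(\beta^{-2/3})$, $|x|+|x_0|=O(\beta^{-1/3})$, where a new function appears. It also shows that, for bounded $X$ and $X_0$ and away from the cusp, the leading terms of \cite{ZK} remain valid as $X_0\to0^+$ as long as $\beta^{1/3}x_0\to\infty$. We do not consider $\beta\to-\infty$ or the discrete queue.

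Our method is to compare $p$ with the Ornstein-Uhlenbeck density, using Brownian bridges, first passage decompositions and a renewal equation. These tools are classical; see Downes \cite{Do} for density bounds obtained from bridges. We also use the Anderson-Darling statistic \cite{AD} and Simon's Feynman-Kac formula for unbounded semigroups \cite{Si}. At $x=x_0=0$ the corner function reduces to the moment generating function of the positive area of a Brownian bridge, a variable studied by Perman and Wellner \cite{PW}, Tolmatz \cite{To}, and Janson and Louchard \cite{JL}. The rays and the cusp in section 5 were found in \cite{ZK}.

Section 2 states and interprets the results. Section 3 treats the quadrant $x,x_0\le0$, and section 4 transfers the estimates to the other three quadrants. In section 5 we evaluate the resulting integral and compare it with the formulas of \cite{ZK}.

\section{Summary of results}

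Write $x^+=\max\{x,0\}$ and $\ul x=\min\{x,0\}$. The density solves
\[
p_t=p_{xx}+\big[(\beta+\ul x)p\big]_x,\qquad p(x,0;x_0)=\delta(x-x_0).
\]
We set $\eps=\beta^{-2}$ and $h=\beta^{-2/3}$, and use the outer and corner variables
\[
(X,X_0)=\beta^{-1}(x,x_0),\qquad (\xi,\xi_0)=\beta^{1/3}(x,x_0),\qquad \tau=t/h .
\]
We also put $Z=X^++X_0^+$ and $W=-\ul X-\ul X_0$, so that $Z+W=|X|+|X_0|$. Our errors are measured by the number
\[
\delta=\max\Big\{\eps,\ \big(\tau+\sqrt{|\xi|+|\xi_0|}\,\big)^{-3}\Big\}
=\frac{\eps}{\min\{1,\,t+\sqrt{Z+W}\}^3}.
\]
Throughout, $\beta$ exceeds a sufficiently large absolute constant. Positive constants $c$, $C$, and those in $O(\cdot)$ and $\asymp$, are absolute unless we say otherwise.

The two free space densities are
\[
\pbm=\frac{e^{-(x-x_0+\beta t)^2/(4t)}}{2\sqrt{\pi t}},\qquad
\pou=a(t)\exp\bigg[-\frac{\big(x+\beta-(x_0+\beta)e^{-t}\big)^2}{2(1-e^{-2t})}\bigg],
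\]
where $a(t)=[2\pi(1-e^{-2t})]^{-1/2}$. The time that $X_d$ takes to go from $z>0$ to $0$ has density
\[
f_z(t)=\frac{z}{2\sqrt{\pi t^3}}\,e^{-(z-\beta t)^2/(4t)},
\]
and $f_0$ is the unit mass at $0$. A function $u(x,t;x_0)$ given for $x,x_0\le0$ is extended to all $x,x_0$ by
\begin{equation}\label{P}
\mathcal P[u]=\big(1-e^{-x^+x_0^+/t}\big)\,\pbm(x,t;x_0)+e^{-\beta x^+}\int_0^t f_{\beta Z}(t-s)\,u(\ul x,s;\ul x_0)\,ds .
\end{equation}
The first term accounts for paths that stay positive. We shall see that $p=\mathcal P[p]$ exactly.

To define the corner function, let $u_\pm$ be the $C^1$ solutions on $\mathbb R$ of $-u''+\frac12\ul\xi\,u=\lambda u$ with
\[
u_+(\xi)=e^{i\sqrt\lambda\,\xi}\quad(\xi\ge0),\qquad
u_-(\xi)=(\mathrm{Bi}+i\,\mathrm{Ai})\big(2^{-1/3}(\xi-2\lambda)\big)\quad(\xi\le0),
\]
where $\sqrt\lambda=i\sqrt{|\lambda|}$ for $\lambda<0$. Then set
\begin{equation}\label{calK}
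\mathcal K(\xi,\tau;\xi_0)=\frac1\pi\int_{-\infty}^{\infty}e^{-\lambda\tau}\,
\Im\,\frac{u_-(\min\{\xi,\xi_0\})\,u_+(\max\{\xi,\xi_0\})}{u_-'(0)-i\sqrt\lambda\,u_-(0)}\,d\lambda
\end{equation}
and, for $x,x_0\le0$,
\begin{equation}\label{Phi}
\Phi(x,t;x_0)=2\sqrt{\pi\tau}\,\exp\bigg[\frac{(\xi-\xi_0)^2}{4\tau}+\frac{\tau(\xi+\xi_0)}4-\frac{\tau^3}{48}\bigg]\mathcal K(\xi,\tau;\xi_0).
\end{equation}
Thus $\Phi$ depends only on the corner variables. Our main result is the following.

\begin{theorem}\label{T1}
For all sufficiently large $\beta$:
\begin{enumerate}
\item[(i)] Uniformly in $x,x_0\in\mathbb R$ and $t>0$,
\[
p=\mathcal P[\pou\Phi]\,\big[1+O(\min\{h,\delta\})\big].
\]
\item[(ii)] Uniformly in $x,x_0\in\mathbb R$ and $t>0$,
\[
p=\mathcal P[\pou]\,\big[1+O(\min\{1,\delta\})\big].
\]
\item[(iii)] If $|\xi|,|\xi_0|,\tau\le M$, then, with an error constant depending on $M$,
\[
p=\beta^{1/3}e^{\beta(x_0-x)/2-\beta^2t/4}\,\mathcal K(\xi,\tau;\xi_0)\,[1+O(h)].
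\]
\item[(iv)] Let $x=x_0=0$ and $\beta\to+\infty$. For $t=h$ we have $p/(\pou\Phi)-1\sim-c_*h$ with a constant $c_*>0$. For fixed $t\in(0,1]$,
\[
\frac p{\pou}-1\sim\eps\,\frac{1-\tanh(t/2)}{\tanh^3(t/2)} .
\]
\end{enumerate}
\end{theorem}

Item (iv) shows that neither the order $h$ in (i) nor the order $\delta$ in (ii) can be lowered. For fixed $X_0\neq0$, item (ii) gives relative error $O(\eps)$ at every $(X,t)$, including the cusp and the curves along which the dominant path changes. If $\beta^{1/3}|x_0|\to\infty$, the error still tends to zero uniformly in $(x,t)$. For smaller $x_0$, the factor $\Phi$ is needed only when $\tau$ and $\xi$ are also bounded. There the process crosses the interface so slowly that it feels the change in drift, and $\Phi>1$.

For $x,x_0\ge0$ the difference $p-\pbm$ can be exponentially smaller than $p$, and so it needs its own estimate.

\begin{theorem}\label{T2}
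For all sufficiently large $\beta$, the function
\[
\Delta(s)=\pou(0,s;0)\,\Phi(0,s;0)-\Big(1+\frac s4\Big)\pbm(0,s;0)
\]
is positive for $s>0$, and uniformly in $x,x_0\ge0$ and $t>0$,
\[
p-\pbm=[1+O(h)]\,e^{-\beta x}\int_0^tf_{x+x_0}(t-s)\,\Delta(s)\,ds .
\]
\end{theorem}

We next give closed forms. If $Z=0$ then $\mathcal P[\pou]=\pou$, so we take $Z>0$. For $0<s<t$ define
\begin{gather*}
\psi(s)=X^++\frac{(Z-t+s)^2}{4(t-s)}+\frac{\big[1+\ul X-(1+\ul X_0)e^{-s}\big]^2}{2(1-e^{-2s})},\\
w(s)=\tanh\frac s2+\frac W{\sinh s},\qquad T(s)=s+\frac Z{w(s)},\qquad J(s)=(1-e^{-2s})\,T'(s).
\end{gather*}
A root of $T(s)=t$ describes a path, or ray, that spends time $s$ below the interface and crosses it with speed $w(s)$. Three rays merge at the cusp
\[
W_{cusp}=1-\frac2{\sqrt{Z+4}},\qquad
t_{cusp}=\sqrt{Z(Z+3)}+\log\frac{Z+2+\sqrt{Z(Z+3)}}{\sqrt{Z+4}} .
\]

\begin{theorem}\label{T3}
Fix $M\ge1$, and assume that $Z>0$ and
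\begin{equation}\label{hyp}
\min\{t,Z+W\}\le M,\qquad \Big|\frac W{W_{cusp}}-1\Big|+\Big|\frac t{t_{cusp}}-1\Big|\ge\frac1M .
\end{equation}
There is $\delta_0(M)>0$ such that for $\delta\le\delta_0(M)$,
\begin{equation}\label{ray}
p=\bigg[1_{\{W=0\}}\,\pbm+\sum_s\frac{e^{-\psi(s)/\eps}}{\sqrt{2\pi J(s)}}\bigg][1+O(\delta)],
\end{equation}
with an error constant depending only on $M$. The sum runs over the roots of $T(s)=t$ with $J(s)\ge\delta(1-e^{-2t})$. There are at most two such roots.
\end{theorem}

The condition on $J$ discards rays that have touched a caustic or lie very close to one. For fixed $X_0>0$, (\ref{ray}) gives the leading terms of \cite{ZK} away from the cusp, now with relative error $O(\eps)$ uniformly in $t>0$ and bounded $X$. It also allows $X_0$ to be small, zero or negative. When (\ref{hyp}) fails we give no closed form, but Theorem \ref{T1} still applies.

\section{Analysis for $x\le0$ and $x_0\le0$}

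We begin with exact identities that hold for all signs of $x$ and $x_0$. Let $U=\beta x+\ul x^2/2$ and $V=(U')^2/4-U''/2$. A superscript $\circ$ marks the corresponding quantity for the Ornstein-Uhlenbeck process, for which $U^\circ=\beta x+x^2/2$. Then
\[
Q(x):=V^\circ(x)-V(x)=\Big(\frac{\beta x}2+\frac{x^2}4-\frac12\Big)1_{\{x>0\}} .
\]
The formulas of Girsanov and It\^o give
\begin{equation}\label{FK}
p=e^{[U(x_0)-U(x)]/2}K,\qquad
K(x,t;x_0)=\frac{e^{-(x-x_0)^2/(4t)}}{2\sqrt{\pi t}}\,\E\exp\Big[-\int_0^tV(\omega(s))\,ds\Big].
\end{equation}
Here $\omega$ is the bridge from $x_0$ to $x$ of a Brownian motion with generator $d^2/dx^2$. We write $B$ for this bridge when $x=x_0=0$. The kernel $K$ is symmetric, and it defines a contraction semigroup on $L^2(\mathbb R)$. Hence $k(t):=K(0,t;0)=\|K(\cdot,t/2;0)\|_2^2$ is nonincreasing.

Let $\phi_y(s)$ be the density of the time at which Brownian motion from $y$ first hits $0$, with paths weighted by $\exp(-\int V)$. Let $\phi_0$ be the unit mass at $0$. The strong Markov property and symmetry give
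\begin{equation}\label{dec}
K(x,\cdot\,;x_0)=K^\dagger(x,\cdot\,;x_0)+\phi_x*\phi_{x_0}*k,
\end{equation}
where $*$ is convolution in time and $K^\dagger$ counts the paths that avoid $0$. The same holds for $K^\circ$. On the negative half line, $K^\dagger$ and $\phi_y$ are common to the two processes. For $y,y'>0$ we have $\phi_y=e^{-\beta y/2}f_y$ and $\phi_y*\phi_{y'}=\phi_{y+y'}$. Using these facts in (\ref{FK}) and (\ref{dec}), with the reflection principle for $K^\dagger$, yields
\begin{equation}\label{exact}
p=\mathcal P[p].
\end{equation}

We next identify the corner function.

\begin{lemma}\label{L1}
$\mathcal K$ is the kernel $K$ of (\ref{FK}) for the potential $\ul\xi/2$. For $x,x_0\le0$ we have $\Phi=\E e^{\Xi_0}>1$, where
\[
\Xi_0=\frac\beta2\int_0^t(B-b_0)^+ds,\qquad b_0(s)=\frac\beta2s(t-s)+|x_0|\frac{t-s}t+|x|\frac st .
\]
\end{lemma}

To prove this we use Theorem 1.2 of \cite{Si}. It states that if a continuous potential is bounded below by $-c\,\xi^2-C(c)$ for every $c>0$, and $\mathcal H$ is the self-adjoint Schr\"odinger operator that it defines, then the matrix elements of $e^{-\tau\mathcal H}$ between compactly supported $L^2$ functions are given by the Feynman-Kac kernel. For $\Im\lambda>0$ the functions $u_\pm$ are square integrable at $\pm\infty$, so the fraction in (\ref{calK}) is the resolvent kernel. For real $\lambda$ the Airy Wronskian gives
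\[
\Im\Big[\frac{u_-'(0)}{u_-(0)}-i\sqrt\lambda\Big]=-\frac{2^{-1/3}}{\pi|u_-(0)|^2}-\Re\sqrt\lambda<0 .
\]
Thus the resolvent kernel extends continuously to the real axis, and Stone's formula proves the first claim after integration against test functions. The imaginary part in (\ref{calK}) is a continuous positive semidefinite kernel. Fatou's lemma on the diagonal, at times $\tau/2$ and $2\tau$, and the Cauchy-Schwarz inequality show that (\ref{calK}) converges locally uniformly. The claim therefore holds pointwise.

Now write $-\ul\omega=-\omega+\omega^+$. On $[0,\tau]$ the weight $\exp(-\frac12\int\omega)$ has mean $\exp[\tau^3/48-\tau(\xi+\xi_0)/4]$, and it shifts the bridge by $-s(\tau-s)/2$. Returning to the variables $(x,t)$ gives $\Phi=\E e^{\Xi_0}$, and Lemma \ref{L1} follows.

The main estimate of this section involves the quantity
\[
\kappa=\min\{1,\ t+(Z+W)/t\},
\]
which satisfies $\eps/\kappa^3\le8\delta$.

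\begin{lemma}\label{L2}
For $x,x_0\le0$ and $t>0$, the ratio $R=p/\pou=K/K^\circ$ satisfies
\[
|R-1|+|\Phi-1|\le C\min\{1,\ \eps/\kappa^3,\ \beta t^{3/2}+t\},\qquad |R-\Phi|\le Ch .
\]
\end{lemma}

First take $t\le1$. By (\ref{FK}), $R$ is the mean of $\exp\int Q$ over the Ornstein-Uhlenbeck bridge. This bridge has mean $-b$, where
\[
b(s)=\beta(1-\mu(s))+|x_0|\frac{\sinh(t-s)}{\sinh t}+|x|\frac{\sinh s}{\sinh t},\qquad \mu(s)=\frac{\cosh(s-t/2)}{\cosh(t/2)} .
\]
Its centered part has the law of $B$ weighted by $\Lambda=e^{-\frac14\int B^2}/\E e^{-\frac14\int B^2}$. Hence
\[
R=\E[\Lambda e^\Xi],\qquad \Xi=\int_0^tQ(B-b)\,ds .
\]
We have $\Lambda\le C$ and $\|\Lambda-1\|_6\le Ct^2$. Since $1-\mu=2\sinh\frac s2\sinh\frac{t-s}2/\cosh\frac t2$, a comparison term by term gives $b\asymp b_0$ and $|b-b_0|\le Ct^2b_0$.

To control the exponentials we use
\[
\mathcal A=\frac12\int_0^t\frac{B(s)^2}{s(t-s)}\,ds .
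\]
This has the law of $\sum_{j\ge1}N_j^2/[j(j+1)]$ with independent standard normal $N_j$ \cite{AD}, so $\E e^{\theta\mathcal A}<\infty$ for $\theta<1$. On the set $B>b$, the Cauchy-Schwarz inequality gives
\[
4Q(B-b)\le(B+\beta\mu)^2-\beta^2\le\frac{B^2}{1-\mu^2},\qquad
1-\mu^2=\frac{\sinh s\,\sinh(t-s)}{\cosh^2(t/2)}\ge\frac{s(t-s)}{\cosh^2(1/2)} .
\]
Also $(B-b_0)^+\le B^2/(4b_0)$. Therefore
\begin{equation}\label{AD}
\Xi\le0.64\,\mathcal A,\qquad \Xi_0\le0.5\,\mathcal A,\qquad \|e^{0.64\mathcal A}\|_{3/2}\le C .
\end{equation}

Put $\bar s=\min\{s,t-s\}$ and $b_1=\min\{b,b_0\}$. Then $b_1\ge c\,b_0\ge c\beta\kappa\bar s/4$, while $B(s)$ has variance at most $2\bar s$. For $j=0,1,2$, the Gaussian tail bound and Minkowski's inequality show that $I_j=\int_0^t|B|^j1_{\{B>b_1\}}ds$ satisfies
\[
\|I_j\|_6\le C\int_0^t\bar s^{\,j/2}e^{-c\kappa^2\bar s/\eps}ds\le C\ell^{1+j/2},\qquad \ell=\min\{t,\eps/\kappa^2\}.
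\]
Set $\gamma=\beta\ell^{3/2}+\ell$. Since $\kappa\ge t$, we have $\ell\le h$ and $t^2\gamma\le2\ell$, and $\gamma$ is at most twice the minimum in Lemma \ref{L2}. Moreover
\[
|\Xi|,\,|\Xi_0|\le\beta I_1+I_2+I_0,\qquad |\Xi-\Xi_0|\le Ct^2\beta I_1+I_2+I_0 .
\]
Thus $\|\Xi\|_6+\|\Xi_0\|_6\le C\gamma$ and $\|\Xi-\Xi_0\|_6\le C\ell$. By (\ref{AD}) and H\"older's inequality, $|R-1|+|\Phi-1|\le C\gamma$ and
\[
|R-\Phi|\le\E\big|\Lambda(e^\Xi-e^{\Xi_0})\big|+\E\big|(\Lambda-1)(e^{\Xi_0}-1)\big|\le C\ell+Ct^2\gamma\le Ch .
\]
This proves Lemma \ref{L2} for $t\le1$.

For $t\ge1$ we have $\kappa=1$. The bounds on $\Xi_0$ still hold, with $b_0$ in place of $b_1$, so $\Phi=1+O(\eps)$. It remains to prove $R=1+O(\eps)$, and for this we use a renewal equation. Duhamel's formula and (\ref{dec}) give
\begin{equation}\label{ren}
k-k^\circ=\int_0^\infty Q(y)\,K^\circ(y,\cdot\,;0)*K(0,\cdot\,;y)\,dy=k^\circ*D*k,\qquad
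D=\int_0^\infty Q(y)\,\phi_y^\circ*\phi_y\,dy .
\end{equation}
As $Q\ge-\frac12$, we have $(\phi_y^\circ*\phi_y)(\sigma)\le e^{\sigma/2}\phi_{2y}(\sigma)=y(\pi\sigma^3)^{-1/2}e^{\sigma/2-y^2/\sigma-\beta^2\sigma/4}$. Integrating over $y$,
\begin{equation}\label{D}
|D(\sigma)|\le C(\beta+\sigma^{-1/2})\,e^{\sigma-\beta^2\sigma/4}.
\end{equation}
Both diffusions reach $0$ with probability one, so $\phi_y$ and $\phi_y^\circ$ have total masses $e^{-U(y)/2}$ and $e^{-U^\circ(y)/2}$. It follows that
\begin{equation}\label{zero}
\int_0^\infty D(\sigma)\,d\sigma=\int_0^\infty Q(y)e^{-\beta y-y^2/4}dy=\Big[-\frac y2e^{-\beta y-y^2/4}\Big]_0^\infty=0 .
\end{equation}
This cancellation is what allows arbitrarily large times in the next lemma.

\begin{lemma}\label{L3}
The function $\nu=D*k$ satisfies $(|\nu|*k^\circ)(t)\le C\eps\,k^\circ(t)$ for all $t\ge1$.
\end{lemma}

To see this, write $k^\circ=a\,e^{-\beta^2g}$ with $g(s)=\frac12\tanh(s/2)$. For $t\ge1$ and $0<\sigma<t$,
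\begin{equation}\label{gap}
\frac\sigma4+g(t-\sigma)-g(t)=\frac14\int_{t-\sigma}^t\tanh^2\frac u2\,du\ge c\sigma .
\end{equation}
With (\ref{D}) this gives
\begin{equation}\label{one}
(|D|*k^\circ)(t)\le Ck^\circ(t)/\beta,\qquad t\ge1 .
\end{equation}
If $t=\sigma+s_1+s_2\ge1$ with $s_1\le s_2$, we add to (\ref{gap}) the identity $g(s_1)+g(s_2)-g(s_1+s_2)=4g(s_1)g(s_2)g(s_1+s_2)$ and obtain
\[
\frac\sigma4+g(s_1)+g(s_2)-g(t)\ge c\,(\sigma+\min\{s_1,1\}).
\]
Here we used that $s_2<1/3$ forces $\sigma>1/3>s_1$. We now estimate $|D|*k^\circ*k^\circ$. Where $s_2\ge1/3$, the factor $a(s_2)$ is bounded and we integrate over $(\sigma,s_1)$. Where $s_2<1/3$, we integrate over $(s_1,s_2)$. The result is
\begin{equation}\label{two}
\frac{(|D|*k^\circ*k^\circ)(t)}{k^\circ(t)}\le\frac C\beta\Big(\frac1\beta+te^{-c\beta^2}\Big)+C\beta e^{-c\beta^2}\le C\eps,\qquad 1\le t\le2\beta .
\end{equation}

Let $C_1$ be the supremum of $k/k^\circ$ over $(0,2\beta]$. It is finite, by continuity and the case $t\le1$. That case, (\ref{ren}) and (\ref{two}) give $C_1\le C+C\eps C_1$, so $C_1\le C$. Since $k$ is nonincreasing and $k^\circ(t)\asymp e^{-\beta^2/2}$ for $t\ge\beta$, we conclude that $k\le Ck^\circ$ for all $t$. Thus (\ref{two}) proves Lemma \ref{L3} for $t\le2\beta$.

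For $t>2\beta$, extend $k$ by zero to negative times. By (\ref{zero}), $\nu(s)=\int_0^\infty D(\sigma)[k(s-\sigma)-k(s)]\,d\sigma$. The monotonicity of $k$ gives
\[
\int_0^\infty|k(s-\sigma)-k(s)|\,ds\le2\int_0^\sigma k(s)\,ds\le C(\sqrt\sigma+\sigma),
\]
and then (\ref{D}) yields $\int_0^\infty|\nu|\le C\eps$. This bounds the part $s\le t-\beta$ of $\int_0^t|\nu(s)|k^\circ(t-s)\,ds$ by $C\eps k^\circ(t)$. On the remaining part we have $s>\beta$, so $|\nu(s)|\le Ck^\circ(t)/\beta$ by (\ref{one}), while $\int_0^\beta k^\circ\le C/\beta$. This establishes Lemma \ref{L3}.

Finally we pass from the origin to general $x,x_0\le0$. By (\ref{dec}) and (\ref{ren}),
\[
K-K^\circ=\nu*H,\qquad H=\phi_x*\phi_{x_0}*k^\circ=K^\circ-K^\dagger .
\]
With $y=x+\beta$ and $y_0=x_0+\beta$, the formula for $\pou$ reads
\begin{equation}\label{meh}
\frac{K^\circ(x,t;x_0)}{k^\circ(t)}=\exp\bigg[-\frac{(y-y_0)^2}4\coth t+\frac{\beta^2-yy_0}2\tanh\frac t2\bigg].
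\end{equation}
This is nondecreasing in $t$ if $yy_0\le\beta^2$, and in that case we put $\widetilde K=K^\circ(x,\cdot\,;x_0)$. Otherwise $x,x_0<-\beta$, and every path counted by $H$ visits $-\beta$. As $V^\circ$ is symmetric about $-\beta$, reflection shows that $H\le\widetilde K:=K^\circ(-2\beta-x,\cdot\,;x_0)$. In both cases $0\le H\le\widetilde K\le K^\circ$, and $\widetilde K/k^\circ$ is nondecreasing. Hence, for $t\ge1$,
\[
|K-K^\circ|\le\frac{\widetilde K(t)}{k^\circ(t)}\,(|\nu|*k^\circ)(t)\le C\eps K^\circ .
\]
This completes the proof of Lemma \ref{L2}, and so of items (i) and (ii) of Theorem \ref{T1} for $Z=0$.

We can also prove item (iv) here. Take $x=x_0=0$ and $t=h$, and rescale $B$ to a bridge $B_1$ on $[0,1]$. Then $\Xi_0$ does not depend on $\beta$, $\Lambda-1=O(h^2)$ in $L^6$, and
\[
\frac{\Xi-\Xi_0}h\to-\frac12\int_0^11_{\{B_1(s)>s(1-s)/2\}}\,ds\quad\text{in }L^6 .
\]
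By (\ref{AD}), $(R-\Phi)/h$ tends to the mean of $e^{\Xi_0}$ times this limit, which is negative. For fixed $t\le1$ our bounds give $R-1=\E[\Lambda\Xi]+O(\eps^2)$. Under the weight $\Lambda$, $B(s)$ is Gaussian with variance $\sim2s$ as $s\to0$, and $b(s)\sim\beta vs$ with $v=\tanh(t/2)$. We scale $s=\eps\sigma$ near each end of $[0,t]$ and use dominated convergence, to obtain
\[
\frac{\E[\Lambda\Xi]}\eps\to\int_0^\infty\!\!\int_0^\infty(y-1)\frac{e^{-(y+v\sigma)^2/(4\sigma)}}{2\sqrt{\pi\sigma}}\,d\sigma\,dy
=\int_0^\infty(y-1)\frac{e^{-vy}}v\,dy=\frac{1-v}{v^3}.
\]

\section{Analysis for $x>0$ or $x_0>0$}

Now let $Z>0$. Since $\mathcal P$ preserves inequalities, (\ref{exact}) and Lemma \ref{L2} give at once the error bounds $O(h)$ in item (i) and $O(1)$ in item (ii) of Theorem \ref{T1}. To get the bound $O(\delta)$ we must show that the times $s$ at which $\pou$ is a poor approximation carry little weight.

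The integrand of $\mathcal P[\pou]$ in (\ref{P}) is
\begin{equation}\label{n}
n(s)=\frac{\beta Z\,a(s)}{2\sqrt{\pi(t-s)^3}}\,e^{-\psi(s)/\eps}.
\end{equation}
Differentiation, with the help of (\ref{meh}), gives
\begin{equation}\label{psi}
\psi'(s)=\tfrac14\big[v(s)^2-w(s)^2\big],\qquad v(s)=\frac Z{t-s}.
\end{equation}
Let $\mathcal E(s)$ be the value of $|R-1|+|\Phi-1|$ at $(\ul x,s;\ul x_0)$. As $\Phi\ge1$, items (i) and (ii) follow from the next lemma.

\begin{lemma}\label{L4}
For $Z>0$ we have $\int_0^t\mathcal E(s)n(s)\,ds\le C\eps\kappa^{-3}\int_0^tn(s)\,ds$.
\end{lemma}

To prove it, let $\alpha=1/200$ and $\mathcal S=\{s\in(0,t):s+W/s<\alpha\kappa\}$. Outside $\mathcal S$, Lemma \ref{L2} gives $\mathcal E\le C\eps/\kappa^3$. We may thus assume that $\mathcal S$ is not empty, so that $W/t<\alpha\kappa$.

Suppose first that $Z/t\ge4\alpha\kappa$. If $Z^2<12\eps t$, then $t\le C\eps/\kappa^2$, and $\mathcal E(s)\le C(\beta t^{3/2}+t)\le C\eps/\kappa^3$ for every $s$. Otherwise take $s\in\mathcal S$ and $u\in[s/2,s]$. Then $w(u)\le u/2+W/u\le2\alpha\kappa$ and $v(u)\ge4\alpha\kappa$. Since $a$ decreases,
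\[
\frac{n'(u)}{n(u)}\le\frac3{2(t-u)}-\frac{v^2-w^2}{4\eps}\le-\frac{v^2}{8\eps}+\frac{w^2}{4\eps}\le-\frac{\alpha^2\kappa^2}\eps .
\]
It follows that
\[
\mathcal E(s)n(s)\le C(\beta s^{3/2}+s)\,e^{-c\kappa^2s/\eps}\,n(s/2)\le C\eps\kappa^{-3}n(s/2),
\]
and we integrate this over $\mathcal S$.

Suppose next that $Z/t<4\alpha\kappa$. Then $t\ge(1-5\alpha)\kappa$. For $s\in\mathcal S$ and $u\in[s,s+\kappa/4]$ we have $u\le\min\{1,t/2\}$, so $v(u)\le8\alpha\kappa$ and $w(u)\ge u/3$. By (\ref{psi}),
\[
\psi(s)-\psi(s+\kappa/4)\ge\frac{\kappa^3}4\Big(\frac1{1728}-16\alpha^2\Big)\ge c\kappa^3 .
\]
Hence $n(s)\le C\sqrt{\kappa/s}\,e^{-c\kappa^3/\eps}\,n(s+\kappa/4)$. Lemma \ref{L2} also implies $\mathcal E(s)\le C\sqrt{s/h}$, so
\[
\mathcal E(s)n(s)\le C\sqrt{\kappa/h}\;e^{-c(\kappa/h)^3}n(s+\kappa/4)\le C\eps\kappa^{-3}n(s+\kappa/4).
\]
Integrating over $\mathcal S$ establishes Lemma \ref{L4}.

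For item (iii) we return to (\ref{FK}), where
\[
V(x)=\frac{\beta^2}4+\frac{\beta\ul x}2+\Big[\frac{\ul x^2}4-\frac121_{\{x<0\}}\Big].
\]
By Lemma \ref{L1} and scaling, the first two terms alone would give $K=\beta^{1/3}e^{-\beta^2t/4}\mathcal K$. For bounded corner variables, the integral of the bracket along $\omega$ is at least $-t/2$ and is $O(h)$ in $L^2$. The weight $\exp(-\frac\beta2\int\ul\omega)$ is at least $1$ and is bounded in $L^2$. Finally $U(x)=\beta x+O(h)$, and likewise for $x_0$. This proves item (iii) and completes the proof of Theorem \ref{T1}.

We turn to Theorem \ref{T2}. Put $\kbm(s)=\pbm(0,s;0)$, and abbreviate $\Phi(0,s;0)$ to $\Phi$. The decomposition (\ref{dec}) applies also to the Brownian motion with drift, so for $x,x_0\ge0$,
\[
p-\pbm=e^{-\beta x}f_{x+x_0}*(k-\kbm).
\]
It is therefore enough to show that $\Delta>0$ and $k-\kbm=\Delta\,[1+O(h)]$.

For $s\le h$ let $\gamma=\beta s^{3/2}+s$. By (\ref{FK}), $k/\kbm=\E e^{S_1+S_2-S_3}$, where
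\[
S_1=\frac\beta2\int_0^s|\ul B|,\qquad S_2=\frac12\int_0^s1_{\{B<0\}},\qquad S_3=\frac14\int_0^s\ul B^2 .
\]
Here $S_1$ is $\beta s^{3/2}\le1$ times a variable of fixed law with Gaussian tails, and $\E S_1=\sqrt\pi\,\beta s^{3/2}/16$. Also $0\le S_2\le s/2$, $\E S_2=s/4$ and $\|S_3\|_2\le Cs^2$. Thus
\[
k/\kbm=\E e^{S_1}+s/4+O(s\gamma).
\]
On the other hand, Lemma \ref{L1} and (\ref{Phi}) give $\E e^{S_1}=e^{\beta^2s^3/48}\Phi$. Since $\beta^2s^5\le s^2$, we have $k^\circ/\kbm=e^{\beta^2s^3/48}[1+s/2+O(s^2)]$. Hence both $\Delta/\kbm$ and $(k-\kbm)/\kbm$ are equal to
\begin{equation}\label{small}
\E e^{S_1}-1+s/4+O(s\gamma).
\end{equation}
The main part is at least $\E S_1+s/4\ge c\gamma$, so the relative error is $O(s)=O(h)$.

For $s\ge h$,
\[
\frac{\kbm(s)}{k^\circ(s)}\le\exp\Big[-\frac{\beta^2}4\int_0^s\tanh^2\frac u2\,du\Big]\le e^{-cs/h}.
\]
For large $\beta$ this gives $(1+s/4)\kbm\le e^{-c/2}k^\circ$, and so $\Delta\ge c'k^\circ$ with $c'>0$. By Lemma \ref{L2}, $|k-\kbm-\Delta|\le|k-k^\circ\Phi|+s\kbm/4\le Chk^\circ$. This proves Theorem \ref{T2}.

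\section{Ray approximations}

We now apply the Laplace method to (\ref{n}). By (\ref{psi}),
\begin{equation}\label{fac}
\psi'(s)=\frac{w(v+w)}{4(t-s)}\,[T(s)-t].
\end{equation}
At a root of $T(s)=t$ we thus have $\psi''=w^3T'/(2Z)$. When $T'>0$, the usual Laplace value is
\begin{equation}\label{val}
n(s)\sqrt{2\pi\eps/\psi''(s)}=\frac{e^{-\psi(s)/\eps}}{\sqrt{2\pi J(s)}} .
\end{equation}
With $Y=1-W$,
\[
T'(s)=\frac{\cosh^2s-(2+Z)Y\cosh s+Y^2+Z}{(\cosh s-Y)^2}.
\]
So $T'$ has at most two zeros, and at most two roots of $T=t$ have $T'>0$. A double zero of $T'$ requires $Y=2/\sqrt{Z+4}$ and $\cosh s=(Z+2)/\sqrt{Z+4}$, and then $T(s)=t_{cusp}$. Hence $T-t$ has a triple zero only at the cusp.

When $Z$ or $W$ is small, the minimum of $\psi$ can approach a singular endpoint of the integral. The next lemma handles this, by a substitution of Cauchy-Schl\"omilch type.

\begin{lemma}\label{L5}
Let $0\le u_0<1$ and $y=(u-u_0)/\sqrt{u(1-u)}$. Let $F$ and $G$ be bounded in $C^2[0,1]$ and bounded below by a positive constant. Then as $\eta\to0^+$,
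\[
\int_0^1\frac{(1-u_0)\,G(u)}{\sqrt{u(1-u)^3}}\,e^{-y^2F(u)/\eta}\,du=G(u_0)\sqrt{\frac{\pi\eta}{F(u_0)}}\,[1+O(\eta)],
\]
and the range $|u-u_0|\ge c$ contributes an exponentially small amount. The constants depend only on $c$ and the bounds for $F$ and $G$.
\end{lemma}

For $u_0>0$, $y$ increases from $-\infty$ to $\infty$. With $\varrho=\sqrt{y^2+4u_0(1-u_0)}$ we have
\[
\frac{(1-u_0)\,du}{\sqrt{u(1-u)^3}}=\Big(1+\frac y\varrho\Big)dy,\qquad
u-u_0=\frac{(1-2u_0)y^2+y\varrho}{2(1+y^2)},\qquad |u-u_0|\le\frac{|y|}2 .
\]
The weight $1+y/\varrho$ lies in $[0,2]$, which gives the last claim. Expand $G(u)e^{-y^2F(u)/\eta}$ to first order in $u-u_0$, with $y$ held fixed. The remainder is $O(y^2(1+y^4/\eta^2)e^{-cy^2/\eta})$, and its integral is $O(\eta^{3/2})$. The even part in $y$ of the weight is $1$, which gives the main term. The even part of $(u-u_0)(1+y/\varrho)$ is $(1-u_0)y^2/(1+y^2)$, so the linear term also contributes $O(\eta^{3/2})$. Letting $u_0\to0$ completes the proof of Lemma \ref{L5}.

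To prove Theorem \ref{T3}, it is enough to show that every sequence of parameters with $Z>0$, (\ref{hyp}) and $\delta\to0$ has a subsequence along which (\ref{ray}) holds. Constants below may depend on the sequence. By Theorem \ref{T1}(ii) we may replace $p$ by $\mathcal P[\pou]$. We may also assume that $W$ is always zero or never zero, and that $t$ either is bounded or tends to infinity.

\medskip\noindent\emph{Bounded $t$.} Put $\bar\kappa=t+(Z+W)/t$ and
\[
\hat Z=\frac Z{\bar\kappa t},\qquad \hat W=\frac W{\bar\kappa t},\qquad \hat t=\frac t{\bar\kappa},\qquad \eta=\frac\eps{\bar\kappa^2t}.
\]
Then $\hat Z+\hat W+\hat t=1$. Also $\eta\le C\delta$, since $\bar\kappa^2t\ge c(t+\sqrt{Z+W})^3$. With $s=tu$, (\ref{psi}) shows that $\psi(s)/\eps$ differs by a constant from $\chi(u)/\eta$, where
\[
\chi'(u)=\frac14\bigg[\frac{\hat Z^2}{(1-u)^2}-\hat w(u)^2\bigg],\qquad
\hat w(u)=\hat t\,\frac{\tanh(tu/2)}t+\hat W\frac t{\sinh tu}.
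\]
We may therefore take
\[
\chi(u)=\frac{\hat Z^2}{4(1-u)}+\frac{\hat W^2}{4u}+\varphi(u),
\]
with $\varphi$ jointly smooth in $u\in[0,1]$ and the parameters, including $t=0$. Moreover
\[
n(s)\,ds=\frac{\hat Z\,G(u)}{2\sqrt{\pi\eta t}\,\sqrt{u(1-u)^3}}\,e^{-\psi(tu)/\eps}\,du,\qquad G(u)=\sqrt{tu}\,a(tu).
\]
Pass to a subsequence along which $(\hat Z,\hat W,\hat t,t)$ converges, and mark limits by the subscript $\infty$. In $\chi_\infty$, a pole whose coefficient vanishes is omitted.

Let $u_\infty\in[0,1]$ be a global minimum of $\chi_\infty$. We claim that
\begin{equation}\label{nondeg}
N_\infty(u)=u(1-u)[\chi_\infty(u)-\chi_\infty(u_\infty)]\quad\text{satisfies}\quad N_\infty''(u_\infty)>0 .
\end{equation}
If $\hat Z_\infty=0$, then $\chi_\infty'<0$ on $(0,1]$, so $u_\infty=1$ and (\ref{nondeg}) holds. If $\hat Z_\infty>0$ and $u_\infty=0$, then $\hat W_\infty=0$ and $\chi_\infty'(0)>0$, so it holds again. In the remaining case $u_\infty$ is interior, and (\ref{nondeg}) can fail only if $u+\hat Z_\infty/\hat w_\infty(u)-1$ has a triple zero. There are three possibilities.
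\begin{itemize}
\item If $\hat t_\infty=0$, then $\hat w_\infty$ is nonincreasing and every zero is simple.
\item If $\hat t_\infty>0$ and $t_\infty>0$, then $(Z,W,t)$ converges, and a triple zero places the limit at the cusp. This contradicts (\ref{hyp}).
\item If $\hat t_\infty>0$ and $t_\infty=0$, let $(Z',W')=\lim(Z,W)/t^2$. The function is $u+2Z'u/(u^2+2W')-1$, which has a triple zero only if $Z'=8W'=4/27$. This also contradicts (\ref{hyp}), because $W_{cusp}\sim Z/8$ and $t_{cusp}^2\sim27Z/4$ as $Z\to0$.
\end{itemize}
This proves (\ref{nondeg}). In particular $\chi_\infty$ has finitely many global minima.

Take a small closed neighborhood $I\subset[0,1]$ of each of them, and let $u_0$ minimize $\chi$ on $I$. Then $u_0\to u_\infty$ and $\chi(u_0)\to\chi_\infty(u_\infty)$. Either $u_0$ is a critical point, or $W=0$ and $u_0=0$. In both cases $N(u)=u(1-u)[\chi(u)-\chi(u_0)]$ has a double zero at $u_0$, and $N\to N_\infty$ in $C^4[0,1]$. Thus
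\[
\chi(u)-\chi(u_0)=y^2F(u),\qquad F=N/(u-u_0)^2,
\]
where $F$ is bounded in $C^2$ and, by (\ref{nondeg}), bounded below on $I$. Since $dy/du\ge|y|/(2|u-u_0|)$, there is no other critical point in $I$ if $I$ is small. Also $\hat Z/(1-u_0)\asymp1$. This is clear if $\hat Z_\infty>0$, and otherwise the ratio equals $\hat w(u_0)$, which tends to $\hat w_\infty(1)>0$.

We now modify $F$ outside $I$ and apply Lemma \ref{L5}. The contribution of $I$ is
\[
\frac{\hat Z}{1-u_0}\,\frac{G(u_0)}{2\sqrt{tF(u_0)}}\,e^{-\psi(tu_0)/\eps}\,[1+O(\eta)]\asymp t^{-1/2}e^{-\psi(tu_0)/\eps}.
\]
At a critical point the main term is (\ref{val}). In particular $J\asymp t$, so this root is included in (\ref{ray}). If $W=0$ and $u_0=0$, the main term is
\begin{equation}\label{image}
\frac{e^{-\psi(0)/\eps}}{2\sqrt{\pi t}}=e^{-xx_0/t}\pbm ,
\end{equation}
and adding the first term of (\ref{P}) gives $\pbm$.

Outside the neighborhoods $I$ we have $\chi\ge\min\chi+c$, so $e^{-(\chi-\min\chi)/\eta}\le Ce^{-c/(2\eta)}e^{-\chi}$. The integral of $\hat Zu^{-1/2}(1-u)^{-3/2}e^{-\chi}$ is bounded, and hence this range contributes a relative amount $O(\eta^{-1/2}e^{-c/(2\eta)})$. A root in this range that is included in (\ref{ray}) has $J\ge c\,\delta t$, and so has relative size $O(\delta^{-1/2}e^{-c/\eta})$. When $W=0$ and $u=0$ lies in this range, (\ref{image}) has relative size $O(e^{-c/\eta})$. All of these are $O(\delta)$, which proves (\ref{ray}) for bounded $t$.

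\medskip\noindent\emph{Large $t$.} Now $Z+W\le M$ and $\delta=\eps$, and we may assume that $X$ and $X_0$ converge. Put $\sigma=t-s$. The last term of $\psi$ is nonnegative, and for bounded $\sigma$ it converges, with all its derivatives, to the constant $\lim(1+\ul X)^2/2$. We can thus choose $L=L(M)>M$ so that $\psi\ge\min\psi+1+\sigma/8$ for $\sigma\ge L$. This range of the integral, any included roots in it, and the term (\ref{image}) are then exponentially smaller than $e^{-\min\psi/\eps}$.

For $\sigma\le L$ we put $\sigma=L(1-u)$, $\chi=\psi$ and $\eta=\eps$. The limiting phase has the single minimum $\sigma=Z_\infty$, and $N_\infty(u)=u(Z_\infty-\sigma)^2/(4L)$ satisfies (\ref{nondeg}). The amplitude $G(u)=\sqrt u\,a(s)$ is smooth near $u_\infty>0$, and $Z/(1-u_0)=Lw(s)\to L$. The preceding argument now applies and gives the single term (\ref{val}), with $J\asymp1$. This completes the proof of Theorem \ref{T3}.

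\medskip
We close by comparing with \cite{ZK}, where $X_0>0$. At a root of $T(s)=t$, put $\sigma=t-s=Z/w$. Using $w'=1-w\coth s$, we find
\[
\psi=X^++\frac{(\sigma-Z)^2}{4\sigma}+\frac{(1-w)^2}8(e^{2s}-1),\qquad
J=\frac{(\sigma^2+\sigma Z-Z)e^{-2s}-(\sigma^2-\sigma Z-Z)}Z .
\]
For $X<0$, the quantities $-\psi$ and $(2\pi J)^{-1/2}$ are the functions $F^-$ and $G^-$ in section 5 of \cite{ZK}, where $\sigma$ is called $\alpha$. For $X\ge0$, the substitution $w=\sqrt{1-4z_*}$ turns (\ref{val}) into the formula in their Theorem 2(iii).

Their reflected term comes from Theorem \ref{T2}. Fix $t$, $X\ge0$ and $X_0>0$. We have $\Delta\le C(\beta s^{3/2}+s)k^\circ$ for all $s$, and (\ref{small}) gives $\Delta\sim(\sqrt\pi\,\beta s^{3/2}/16+s/4)\kbm$ for $s=O(\eps)$. Since $\psi'(0)=Z^2/(4t^2)$, dominated convergence shows that a small neighborhood of $s=0$ contributes to $p-\pbm$ the amount
\[
\frac{\eps\,t^{3/2}(t+Z)}{4\sqrt\pi\,Z^3}\,e^{-\psi(0)/\eps}\,[1+o(1)],
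\]
as in Theorem 2(i) of \cite{ZK}. For $s$ bounded away from zero $\Delta\sim k^\circ$, and an interior minimum of $\psi$ contributes (\ref{val}), as in their Theorem 2(ii).

\end{document}
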